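# The optimal price of corruption in multi-armed bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit algorithm that is deployed on nearly stochastic data should degrade gracefully when part of that data is tampered with. For gaps $\Delta_i$, $H=\sum_i 1/\Delta_i$ and an unknown corruption budget $C$, Zimmert and Seldin (JMLR '21) obtained regret $O(H\log T+\sqrt{CH\log T})$. The lower bound of Ito (NeurIPS '21) has no logarithm under the root and is stated for a single gap parameter. We close this gap by showing that corruption costs $\Theta(\sqrt{CH})$ for every gap vector, independently of the horizon. The upper bound is attained by the unmodified Tsallis-INF algorithm, and is proved by tracking the logarithmic growth of a betting wealth attached to each arm. The lower bound uses an adversary who runs a knockout tournament among the arms. Lastly, we give an algorithm that pays only this optimal price while retaining the exact Burnetas–Katehakis constant in front of $\log T$, together with $O(\sqrt{KT})$ worst-case regret. As a consequence, logarithmic regret survives corruption of order $\log^2T$, and no more.

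## 1 Introduction

Algorithms for stochastic bandits owe their logarithmic regret to the assumption that losses are i.i.d. In practice this assumption usually holds for most of the data, but not all of it. Lykouris et al. (2018) modeled this by letting an adversary alter the losses, subject to a total budget that the learner does not know. The following situations are typical.

- *Click fraud.* An advertiser injects fake traffic to make a competitor look worse, and can time the attack using the platform's past decisions.
- *Transient failures.* The best of several servers is slow during occasional outages, and the delay is suffered by real users.

In both cases, we would like to know how much regret a given amount of corruption must cause, and whether that amount grows as the system keeps running.

Formally, there are $K\ge2$ arms, labeled $0,\dots,K-1$, and a filtration $(\mathcal F_t)$. In round $t$, the environment picks $\ell_t\in[0,1]^K$ and the learner picks an arm $A_t$, independently of each other given $\mathcal F_{t-1}$. The learner observes only $\ell_{t,A_t}$. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$ and $m_{t,i}=\mathbb E_t\ell_{t,i}$. Regret always means the pseudo-regret
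$$R_T:=\max_j\ \mathbb E\sum_{t\le T}(\ell_{t,A_t}-\ell_{t,j}).$$

**Example: corrupted i.i.d. losses.** In each round, a clean vector $\ell'_t\in[0,1]^K$ is drawn from a fixed law $\nu$, independently of $\mathcal F_{t-1}$. Its marginals $\nu_i$ have means $\mu_i=\mu_0+\Delta_i$, where $\Delta_i>0$ for $i\ge1$. An adversary who sees $\ell'_t$ and the past, but not $A_t$, replaces $\ell'_t$ by $\ell_t$ subject to
$$\mathbb E\sum_{t\le T}\|\ell_t-\ell'_t\|_\infty\le C. \tag{1}$$

Our first result needs only the following consequence of (1), obtained by taking $c_t=\mathbb E_t\|\ell_t-\ell_t'\|_\infty$. The ordering of the arms is unknown to the learner.

**Assumption 1.** There are gaps $0<\Delta_1\le\dots\le\Delta_{K-1}\le1$ and a predictable sequence $c_t\ge0$ with $\mathbb E\sum_{t\le T}c_t\le C$, such that $m_{t,i}-m_{t,0}\ge\Delta_i-2c_t$ for all $i\ge1$ and $t\le T$.

This also covers the stochastically constrained adversaries of Wei and Luo (2018), with or without corruption. Let $H:=\sum_{i\ge1}1/\Delta_i$. Our goal is to determine the optimal dependence of $R_T$ on $C$.

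**Our contributions.**

1. *A horizon-free upper bound.* In Section 2, we prove that Tsallis-INF has regret $O(H\log T+\sqrt{CH})$ under Assumption 1. The bound holds for all $T$ and $C$, with explicit universal constants.
2. *A matching lower bound for every gap vector.* In Section 3, we show that corruption can force regret $\Omega(\sqrt{CH})$, even if the learner knows $C$, $T$ and the list of gaps.
3. *The exact leading constant.* In Section 4, we give an algorithm with regret $(\kappa(\nu)+o(1))\log T+O(\sqrt{CH})$ under (1), where $\kappa(\nu)$ is the optimal constant of the uncorrupted problem. The $o(1)$ term is uniform in $C$.

**Related work.** Closest to our work are Zimmert and Seldin (2021), who proved the bound $O(H\log T+\sqrt{CH\log T})$ for Tsallis-INF, and Masoudian and Seldin (2021), who reduced the logarithm under the root to roughly $\log(KT/(CH))$. For a fixed instance and $C\le T^{0.99}$, both corruption terms are of order $\sqrt{C\log T}$. Ito (2021) determined the optimal corruption term under full information. For bandits with a common gap $\Delta$, he proved a lower bound of order $\sqrt{CK/\Delta}$, which left the logarithmic factor unresolved. Section 6 discusses other work and the origins of our tools.

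## 2 Horizon-free robustness through betting

We use Tsallis-INF with importance-weighted estimates and the tuning of Zimmert and Seldin (2021). Let $\widehat\ell_{t,i}:=\ell_{t,i}\mathbf 1\{A_t=i\}/p_{t,i}$ and $\widehat L_t:=\sum_{s\le t}\widehat\ell_s$. Define
$$\Phi_t(L):=\min_{p}\Big\{\langle p,L\rangle-2\sqrt t\sum_i\sqrt{p_i}\Big\},$$
where $p$ ranges over the probability simplex. The algorithm draws $A_t$ from the minimizer $p_t$ for $L=\widehat L_{t-1}$. It does not know $T$, $C$ or the gaps.

Write $\log_+x:=\log\max\{1,x\}$ and
$$\Gamma_i:=\sum_{j\ge1}\min\{\Delta_i^{-2},\Delta_j^{-2}\}\ \ge 1.$$
For a stopping time $N\le T$, let $R_N$ be the regret with the sum stopped at $N$. Section 4 will use this extra generality.

**Theorem 1.** *Under Assumption 1, Tsallis-INF satisfies, for every stopping time $N\le T$,*
$$R_N\le 90\sum_{i\ge1}\frac{30+\mathbb E\log_+(N/\Gamma_i)}{\Delta_i}+145\sqrt{CH}.$$

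The usual self-bounding analysis cannot exclude an adversary who profits from spreading its budget over $\log T$ time scales. We show that this does not help the adversary, because corruption in round $t$ acts on a wealth that is already at least $\sqrt t$.

### 2.1 The wealth of an arm

Let $Q_t:=\sum_i\sqrt{p_{t,i}}$. The minimizer $p_t$ has full support, and the optimality conditions give a scalar $z_t$ with
$$\widehat L_{t-1,i}-z_t=\sqrt{t/p_{t,i}},\qquad \Phi_t(\widehat L_{t-1})=z_t-\sqrt t\,Q_t. \tag{2}$$

**Definition 1.** The *wealth* of arm $i$ in round $t$ is
$$U_{t,i}:=\widehat L_{t-1,i}-\Phi_t(\widehat L_{t-1})=\sqrt t\,\big(p_{t,i}^{-1/2}+Q_t\big).$$

In particular, $U_{t,i}\ge2$ and $1/U_{t,i}\le\sqrt{p_{t,i}/t}$. One can think of $U_{t,i}$ as the capital of a gambler who bets that arm $i$ is worse than the learner. Define
$$\rho_t:=\langle p_t,m_t\rangle-m_{t,0}+2c_t.$$
Assumption 1 and the definition of regret give
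$$\rho_t\ge0,\qquad \mathbb E\sum_{t\le N}\rho_t\le R_N+2C. \tag{3}$$

**Proposition 1.** *Let $i\ge1$ and $v_{t,i}:=\widehat\ell_{t,i}-\ell_{t,A_t}\ge-1$. Under Assumption 1,*
$$U_{t+1,i}\ge U_{t,i}+v_{t,i},\qquad \mathbb E_tv_{t,i}\ge\Delta_i-\rho_t,\qquad \mathbb E_tv_{t,i}^2\le U_{t,i}^2/t.$$

*Proof.* Using $p_t$ as a candidate in the definition of $\Phi_{t+1}$ gives $\Phi_{t+1}(\widehat L_t)\le\Phi_t(\widehat L_{t-1})+\ell_{t,A_t}$, which is the first claim. The second holds since $\mathbb E_tv_{t,i}=m_{t,i}-\langle p_t,m_t\rangle$. For the third, write $p=p_{t,i}$. Then $\mathbb E_tv_{t,i}^2\le p(1/p-1)^2+(1-p)\le1/p\le U_{t,i}^2/t$. ∎

Regret is small whenever the suboptimal arms have large wealth.

**Proposition 2.** *In any environment and for any stopping time $N\le T$,*
$$R_N\le6\,\mathbb E\sum_{t\le N}\sum_{i\ge1}\sqrt{p_{t,i}/t}\le15\,\mathbb E\sum_{t\le N}\sum_{i\ge1}\frac1{U_{t,i}}.$$
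*In particular, $R_N\le12\sqrt{KT}$.*

The first inequality is, up to constants, the standard bound of Zimmert and Seldin (2021). We prove both in Section 5.1.

### 2.2 Growth of the log wealth

An additive gain of $\Delta_i$ increases $\log U_{t,i}$ by about $\Delta_i/U_{t,i}$. Hence, up to a factor $\Delta_i$, the sum over time in Proposition 2 is a cumulative growth rate. To make this precise, let
$$\psi_{t,i}:=\log\big(1+\Delta_it/U_{t,i}\big)\ \ge0,$$
which measures how far the wealth lags behind $\Delta_it$.

**Proposition 3.** *Under Assumption 1, for all $i\ge1$ and $t\le T$,*
$$\frac{\Delta_i}{U_{t,i}}\le\psi_{t,i}-\mathbb E_t\psi_{t+1,i}+\frac3t+\frac{\rho_t}{U_{t,i}}.$$

*Proof.* Abbreviate $U=U_{t,i}$, $v=v_{t,i}$ and $\Delta=\Delta_i$. By Proposition 1,
$$\psi_{t+1,i}\le\frac1t+\log\Big(1+\frac{\Delta t}{U+v}\Big).$$
We have $v/U\ge-1/2$, and $x-x^2\le\log(1+x)\le x$ for $x\ge-1/2$. Therefore
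$$\psi_{t+1,i}-\psi_{t,i}\le\frac1t+\log\Big(1+\frac v{U+\Delta t}\Big)-\log\Big(1+\frac vU\Big)\le\frac1t-gv+\frac{v^2}{U^2},$$
where $g:=1/U-1/(U+\Delta t)\in[0,1/U]$. By Proposition 1, the right side has conditional mean at most $2/t-g\Delta+g\rho_t$. Finally, $g\Delta\ge\Delta/U-1/t$ and $g\rho_t\le\rho_t/U$. ∎

Proposition 3 is useful once $U_{t,i}$ is large enough to damp $\rho_t$. We therefore phase it in gradually, at a different speed for each arm. For $\gamma\in(0,1]$, let
$$\tau_i:=\Gamma_i/\gamma^2,\qquad w_{t,i}:=\min\{1,t/\tau_i\}.$$
These quantities appear only in the analysis.

**Proposition 4.** *On every sample path,*
$$\text{(a)}\ \ \sum_{i\ge1}\sum_{t\le N}\frac{\mathbf 1\{t<\tau_i+1\}}{U_{t,i}}\le\frac{2H}\gamma,\qquad\text{(b)}\ \ \sum_{i\ge1}\frac{w_{t,i}}{\Delta_iU_{t,i}}\le\sqrt2\,\gamma\ \text{ for every }t.$$

The proof is in Section 5.2.

*Proof of Theorem 1.* Fix $i\ge1$. Summation by parts, with $w_{0,i}=0$ and $0\le\psi_{t,i}\le\Delta_it/U_{t,i}$, gives
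$$\sum_{t\le N}w_{t,i}(\psi_{t,i}-\psi_{t+1,i})\le\Delta_i\sum_{t\le N}\frac{t(w_{t,i}-w_{t-1,i})}{U_{t,i}}.$$
The weights satisfy
$$1-w_{t,i}+t(w_{t,i}-w_{t-1,i})\le\mathbf 1\{t<\tau_i+1\},\qquad\sum_{t\le N}\frac{w_{t,i}}t\le1+\log_+\frac N{\Gamma_i}.$$
Multiply Proposition 3 by the predictable factor $\mathbf 1\{t\le N\}w_{t,i}/\Delta_i$, and add $\mathbf 1\{t\le N\}(1-w_{t,i})/U_{t,i}$ to both sides. Summing over $t$ and taking expectations yields
$$\mathbb E\sum_{t\le N}\frac1{U_{t,i}}\le\mathbb E\sum_{t\le N}\frac{\mathbf 1\{t<\tau_i+1\}}{U_{t,i}}+\frac{3(1+\mathbb E\log_+(N/\Gamma_i))}{\Delta_i}+\mathbb E\sum_{t\le N}\frac{\rho_tw_{t,i}}{\Delta_iU_{t,i}}.$$
Let $\Lambda:=\sum_{i\ge1}(1+\mathbb E\log_+(N/\Gamma_i))/\Delta_i$. We sum over $i$ and apply Proposition 2, Proposition 4 and (3):
$$R_N\le15\Big(\frac{2H}\gamma+3\Lambda+\sqrt2\,\gamma(R_N+2C)\Big).$$
Take $\gamma=\min\{1/43,\sqrt{H/C}\}$, so that $15\sqrt2\,\gamma\le1/2$. Rearranging,
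$$R_N\le\frac{60H}\gamma+90\Lambda+85\gamma C\le2580H+90\Lambda+145\sqrt{CH}.$$
Since $2580+90\le90\cdot30$, the theorem follows. ∎

**Remark 1.** We have $\Gamma_i\ge i/\Delta_i^2$, so $\log_+(T/\Gamma_i)\le2\log(1+\Delta_i\sqrt{T/i})$. Jensen's inequality with weights $1/(H\Delta_i)$ then gives
$$\sum_{i\ge1}\frac{\log_+(T/\Gamma_i)}{\Delta_i}\le2H\log\Big(1+\frac{2\sqrt{KT}}H\Big).$$
Thus, up to constants, Theorem 1 also retains the refined logarithmic term of Masoudian and Seldin (2021).

## 3 A matching lower bound

We now show that $\sqrt{CH}$ is the right order for each gap vector. When $C<H$, this term is dominated by the first term of Theorem 1, so we consider $C\ge H$.

**Theorem 2.** *Let $0<\Delta_1\le\dots\le\Delta_{K-1}\le1/4$, $C\ge H$ and $T\ge C/\Delta_1$. For every learner, even one that knows these parameters, there are a law $\nu$ and an adversary satisfying (1) such that*
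$$R_T\ge\sqrt{CH}/640.$$
*The marginals of $\nu$ are Bernoulli, with means $\frac12,\frac12+\Delta_1,\dots,\frac12+\Delta_{K-1}$ in some order.*

The proof is in Section 5.3. Hiding the gaps of the best $k$ arms and using the minimax construction of Auer et al. (2002) gives only order $\max_k\sqrt{Ck/\Delta_{k-1}}$, which can be smaller by a factor of order $\sqrt{\log K}$. To collect this regret for all dyadic $k$, the adversary must avoid revealing the optimal arm. In each stage it therefore favors half of the remaining arms, and withdraws the favor from arms that are pulled often.

## 4 Optimal leading constant

We return to corrupted i.i.d. losses. Let $\mathcal K_i$ be the infimum of $\mathrm{KL}(\nu_i\|\nu')$ over distributions $\nu'$ on $[0,1]$ with mean less than $\mu_0$, where $\inf\emptyset=\infty$. Define
$$\kappa(\nu):=\sum_{i\ge1}\Delta_i/\mathcal K_i.$$
Without corruption, any learner whose regret is subpolynomial on all instances has $\liminf R_T/\log T\ge\kappa(\nu)$ (Lai and Robbins, 1985; Burnetas and Katehakis, 1996). The quantity $\mathcal K_i$ is itself an optimal growth rate.

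**Fact 1** (Honda and Takemura, 2010; see also Garivier et al., 2022). *If $0<\mu_0<\mu_i$, then*
$$\mathcal K_i=\max_{\lambda\in[0,1]}\mathbb E_{Y\sim\nu_i}\log(1-\lambda+\lambda Y/\mu_0).$$

We therefore maintain explicit wealth processes that grow at this rate, and sample each arm in inverse proportion to its current stake.

**Algorithm 1.** Each arm $i$ has an account $X_i(\lambda)$, initially $0$, for each dyadic rational $\lambda\in(0,1)$. Epoch $k=1,2,\dots$ lasts $Ku_k^{12}$ rounds, where $u_k:=2^k$, and proceeds as follows.

1. The *leader* $J_k$ is the most played arm so far, with ties broken arbitrarily. For each $i\ne J_k$ and each $\lambda\in\{j/(2u_k):1\le j<2u_k\}$, add $4Ku_k^3$ to $X_i(\lambda)$.
2. While every $i\ne J_k$ has been played fewer than $u_k$ times in this epoch, run *monitoring rounds*:
   - Let $h_k:=Ku_k^4$. Let $b_t$ be $1/h_k$ times the learner's total loss over those of the preceding $h_k$ rounds that belong to this epoch.
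   - Play each $i\ne J_k$ with probability $q_{t,i}:=b_t/\sum_\lambda\lambda X_i(\lambda)$, and call this a *probe*. With the remaining probability, play $J_k$.
   - After a probe of $i$, multiply each $X_i(\lambda)$ by $1-\lambda+\lambda\ell_{t,i}/b_t$.
3. Hand the rest of the epoch to Tsallis-INF. A single copy is used throughout, and is paused during monitoring rounds.

During monitoring, the account with $\lambda=1/(2u_k)$ holds at least $4Ku_k^3(1-\lambda)^{u_k}\ge2Ku_k^3$. Hence
$$q_{t,i}\le1/(Ku_k^2), \tag{4}$$
so the probabilities are valid. No probe occurs when $b_t=0$, and an epoch contains at most $Ku_k$ probes.

The rounds given to Tsallis-INF form a predictable set. After re-indexing by these rounds, their number $N$ up to time $T$ is a stopping time. Theorem 1 and Proposition 2 therefore apply to them.

Let $\mathcal M$ be the set of monitoring rounds up to $T$, and let $\mathcal M_j$ be the subset in which $j$ is not the leader. Let $X_j$ be the total in the accounts of arm $j$ after round $T$. Sums over $k$ range over the epochs that have begun by round $T$.

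**Proposition 5.** *In any environment and for every arm $j$,*
$$\mathbb E\sum_{t\in\mathcal M_j}(\ell_{t,A_t}-\ell_{t,j})\le9K\sum_ku_k^4\,\mathbb P(J_k\ne j),\qquad\mathbb EX_j\le T+8K\sum_ku_k^4.$$
*Moreover, the regret over $\mathcal M$ against any arm is at most $154K^{2/3}T^{1/3}$, and $R_T\le166\sqrt{KT}$.*

*Proof.* In a round $t\in\mathcal M_j$ with $b_t>0$, the total of arm $j$ changes by $\mathbf 1\{A_t=j\}(\ell_{t,j}-b_t)/q_{t,j}$. This has conditional mean $m_{t,j}-b_t$. If $b_t=0$, the change is $0\le m_{t,j}-b_t$. The deposit in epoch $k$ is at most $8Ku_k^4\mathbf 1\{J_k\ne j\}$. Thus
$$0\le\mathbb EX_j\le8K\sum_ku_k^4\,\mathbb P(J_k\ne j)+\mathbb E\sum_{t\in\mathcal M_j}(\ell_{t,j}-b_t).$$
Among the monitoring rounds of epoch $k$, every loss except the last $h_k$ is counted in full in $\sum_tb_t$. So $\sum_t(\ell_{t,A_t}-b_t)\le h_k$ over these rounds. The first two claims follow.

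When $j$ is the leader, the monitoring regret against $j$ is at most the number of probes. The regret over $\mathcal M$ is therefore at most $9K\sum_ku_k^4$. If $T\ge K$, the last epoch has $u_k^4\le16(T/K)^{1/3}$, so this is at most $154K^{2/3}T^{1/3}\le154\sqrt{KT}$. By Proposition 2, the other rounds add at most $12\sqrt{KT}$. If $T<K$, both remaining claims follow from the trivial bound $T$. ∎

**Theorem 3.** *For every law $\nu$ with a unique optimal arm and every $\varepsilon>0$, there is a constant $B(\nu,\varepsilon)$ with the following property. For all $T$, all $C$ and all adversaries satisfying (1), Algorithm 1 has*
$$R_T\le(\kappa(\nu)+\varepsilon)\log T+146\sqrt{CH}+B(\nu,\varepsilon).$$

The proof is in Section 5.4. Note that the algorithm does not depend on $\varepsilon$.

**Corollary 1.** *Fix $\nu$ as in Theorem 3, and let the budget $C_T$ depend on the horizon.*

1. *If $C_T=o(\log^2T)$, Algorithm 1 has $\limsup R_T/\log T\le\kappa(\nu)$.*
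2. *If $C_T=O(\log^2T)$, both Algorithm 1 and Tsallis-INF have regret $O(\log T)$.*
3. *If $C_T/\log^2T\to\infty$, then for any fixed gap vector in Theorem 2, no learner has regret $O(\log T)$ on all of the corresponding instances.*

The first two parts follow from Theorems 1 and 3. For the third, apply Theorem 2 with budget $\min\{C_T,\Delta_1T\}$. The earlier bounds guarantee logarithmic regret only when $C_T=O(\log T)$.

## 5 Deferred proofs

### 5.1 Proof of Proposition 2

Fix a round $t$ and drop its index where convenient. Let $W_i:=\sqrt{t/p_i}>1$ and $S:=\sum_{i\ge1}\sqrt{p_i}$. Note that $S\ge\sqrt{1-p_0}$ and $S\ge Q-1$.

*Effect of the loss.* For any $z<\min_iL_i$, the AM–GM inequality gives $\Phi_t(L)\ge z-t\sum_i(L_i-z)^{-1}$. By (2), this is an equality at $(\widehat L_{t-1},z_t)$. We apply it at $(\widehat L_t,z_t+y)$, where $y:=\ell_{t,0}\mathbf 1\{A_t=0\}$. Writing $d_i:=\widehat\ell_{t,i}-y\ge-1$, we obtain
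$$\Phi_t(\widehat L_t)-\Phi_t(\widehat L_{t-1})\ge y+t\sum_i\Big(\frac1{W_i}-\frac1{W_i+d_i}\Big)=\ell_{t,A_t}-e_t,\qquad e_t:=\sum_i\frac{p_id_i^2}{W_i+d_i}.$$
If $A_t=i\ge1$, then $e_t\le1/(p_iW_i)$. These cases contribute at most $S/\sqrt t$ to $\mathbb E_te_t$. The case $A_t=0$ contributes at most
$$\frac{(1-p_0)^2}{W_0}+\sum_{i\ge1}\frac{p_0p_i}{W_i-1}\le\frac S{\sqrt t}+\sum_{i\ge1}\frac2{W_i}=\frac{3S}{\sqrt t},$$
where we used $W_i-1\ge W_i(1-\sqrt{p_i})$ and $p_0\le1-p_i\le2(1-\sqrt{p_i})$. Thus $\mathbb E_te_t\le4S/\sqrt t$.

*Effect of the learning rate.* Let $\Psi_t:=\Phi_t+2\sqrt t$. Using $p_t$ as a candidate in $\Psi_{t-1}$ gives
$$\Psi_{t-1}(\widehat L_{t-1})-\Psi_t(\widehat L_{t-1})\le2(\sqrt t-\sqrt{t-1})(Q-1)\le2S/\sqrt t.$$
We have $\Psi_0(0)=0$ and $\Psi_N(\widehat L_N)\le\widehat L_{N,j}$ for every $j$. Telescoping,
$$\sum_{t\le N}\ell_{t,A_t}-\widehat L_{N,j}\le\sum_{t\le N}\big(e_t+2S_t/\sqrt t\big).$$
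Taking expectations proves the first inequality. Since $S\le\sqrt K$, it implies $R_N\le12\sqrt{KT}$.

*Passing to wealth.* We have $(1-p_0)Q\le S+(1-p_0)\sqrt{p_0}\le3S/2$. Therefore
$$\sum_{i\ge1}p_iU_i=\sqrt t\,\big(S+(1-p_0)Q\big)\le\tfrac52\sqrt t\,S.$$
By Cauchy–Schwarz, $S^2\le\big(\sum_{i\ge1}p_iU_i\big)\big(\sum_{i\ge1}1/U_i\big)$. Hence $S/\sqrt t\le\frac52\sum_{i\ge1}1/U_i$, which is the second inequality. ∎

### 5.2 Proof of Proposition 4

Let $a_i:=1/\Delta_i$ for $1\le i<K$, and let $a_K:=0$. Both $a_i$ and $\tau_i$ are nonincreasing in $i$.

(a) The arms with $t<\tau_i+1$ form an initial segment $\{1,\dots,k(t)\}$. By Cauchy–Schwarz,
$$\sum_{i=1}^{k(t)}\frac1{U_{t,i}}\le\sqrt{\frac{k(t)}t}=\frac1{\sqrt t}\sum_{i=1}^{k(t)}(\sqrt i-\sqrt{i-1}).$$
For $\tau\ge1$, we have $\sum_{t<\tau+1}t^{-1/2}\le2\sqrt{\tau+1}-1\le2\sqrt\tau$. So the left side of (a) is at most
$$\frac2\gamma\sum_{i\ge1}(\sqrt i-\sqrt{i-1})\sqrt{\Gamma_i}.$$
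Now, $\sqrt{\Gamma_i}$ is the Euclidean norm of the vector with coordinates
$$\min\{a_i,a_j\}=\sum_{k\ge i}(a_k-a_{k+1})\mathbf 1\{j\le k\},\qquad 1\le j<K.$$
The triangle inequality gives $\sqrt{\Gamma_i}\le\sum_{k\ge i}(a_k-a_{k+1})\sqrt k$. Exchanging the order of summation,
$$\sum_{i\ge1}(\sqrt i-\sqrt{i-1})\sqrt{\Gamma_i}\le\sum_{k\ge1}k(a_k-a_{k+1})=H.$$

(b) Let $s:=\gamma^2t$ and $f(x):=\min\{1/s,\,s/x^2\}$. By Cauchy–Schwarz, the square of the left side of (b) is at most
$$\sum_{i\ge1}\frac{a_i^2w_{t,i}^2}t=\gamma^2\sum_{i\ge1}a_i^2f(\Gamma_i).$$
Put $x_i:=\sum_{j\ge i}a_j^2\le\Gamma_i$. Since $f$ is nonincreasing,
$$\sum_{i\ge1}a_i^2f(\Gamma_i)\le\sum_{i=1}^{K-1}(x_i-x_{i+1})f(x_i)\le\int_0^\infty f(x)\,dx=2.\qquad∎$$

### 5.3 Proof of Theorem 2

**A random instance.** Let $K'$ be the largest power of two with $K'\le K$. A fixed set of $K'$ arms enters a knockout tournament with a fixed bracket, and independent fair coins decide the matches. For $k=K',K'/2,\dots,2$, *stage $k$* is the level with $k$ contestants, arranged in $k/2$ pairs.

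The losers of stage $k$ receive the gaps $\Delta_{k/2},\dots,\Delta_{k-1}$ in bracket order. The champion receives gap $0$. Arms outside the tournament receive the remaining gaps in a fixed order. With $V_t$ i.i.d. uniform on $[0,1]$, an arm with gap $\Delta$ has clean loss $\mathbf 1\{V_t\le1/2+\Delta\}$.

Let $\delta_k:=\Delta_{k-1}$, the largest gap of a contestant in stage $k$, and let $G:=\sum_kk/\delta_k$, summed over the stages. Then
$$H\le G\le2H.$$
The first inequality holds because the index ranges $[k-1,2k-2]$ cover $\{1,\dots,K-1\}$. The second holds because $k/\delta_k\le2\sum_{i=k/2}^{k-1}1/\Delta_i$.

**The adversary.** Let $\theta:=\sqrt{C/H}\ge1$. Let $n_k$ be the smallest even integer that is at least $\theta^2/\delta_k^2$. Since $\theta^2/\delta_k^2\ge16$, we have $n_k\le\frac98\theta^2/\delta_k^2$. Set
$$T_k:=\frac{kn_k}4,\qquad\epsilon_k:=\frac1{40\sqrt{n_k}}\le\frac{\delta_k}{40}.$$
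The stages are played consecutively from round 1, and stage $k$ lasts $T_k$ rounds. A pair is *open* as long as its two arms together have been pulled fewer than $n_k$ times in the stage, and is *closed* afterwards. A contestant $i$ has corrupted loss $\mathbf 1\{V_t\le m_{t,i}\}$, where
$$m_{t,i}=\begin{cases}1/2-\epsilon_k&\text{if its pair is open and it wins the match},\\ 1/2+\epsilon_k&\text{if its pair is open and it loses the match},\\ 1/2&\text{if its pair is closed}.\end{cases}$$
The other arms are not corrupted, and nothing is corrupted after the last stage.

In stage $k$, the vectors $\ell_t$ and $\ell'_t$ can differ only if $V_t\in[1/2-\epsilon_k,\,1/2+\delta_k]$. For every outcome of the coins, the expected corruption is thus at most
$$\sum_kT_k(\delta_k+\epsilon_k)\le\tfrac{41}{40}\cdot\tfrac9{32}\,\theta^2G\le C.$$
This also gives $\sum_kT_k\le C/\Delta_1\le T$, so all stages fit within the horizon.

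We now fix a stage and write $n=n_k$ and $\epsilon=\epsilon_k$. Expectations below include the coins.

**The champion's loss.** At most $T_k/n=k/4$ of the $k/2$ pairs close during the stage. The observations up to the end of the stage do not involve the coins of later stages. Given these observations and the coins used so far, the champion is therefore uniform among the $k/2$ winners. So its pair stays open throughout with probability at least $1/2$. Its mean never exceeds $1/2$, and hence its expected loss in the stage is at most
$$T_k/2-\epsilon T_k/2.$$

**The learner's loss.** Only arms in open pairs can have mean below $1/2$. Fix a pair and encode its coin as a sign $\sigma\in\{\pm1\}$. Let $M_t$ be the posterior mean of $\sigma$, given the coins of earlier stages and the learner's actions and observations through round $t$.

The martingale $M_t$ equals $0$ at the start of the stage. The likelihood factorizes over pairs, so $M_t$ moves only when this pair is pulled while open. This happens at most $n$ times, and each time the posterior log-odds move by $\pm2\operatorname{artanh}(2\epsilon)$. Since $M_t$ is the hyperbolic tangent of half the log-odds, it moves by at most $\operatorname{artanh}(2\epsilon)\le5\epsilon/2$. By Doob's $L^2$ inequality over the stage,
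$$\mathbb E\max_t|M_t|\le5\epsilon\sqrt n=1/8.$$

Given the same history and the action, a pull of this pair while open has expected loss at least $1/2-\epsilon|M_{t-1}|$. Summing over at most $n$ such pulls for each of the $k/2$ pairs, the learner's expected loss in the stage is at least
$$\frac{T_k}2-\frac k2\cdot\frac{n\epsilon}8=\frac{T_k}2-\frac{\epsilon T_k}4.$$

**Conclusion.** The expected regret against the champion in stage $k$ is at least
$$\frac{\epsilon_kT_k}4=\frac{k\sqrt{n_k}}{640}\ge\frac{\theta k}{640\,\delta_k}.$$
Rounds after the last stage contribute nonnegative expected regret. The total is at least $\theta G/640\ge\sqrt{CH}/640$, and some fixed outcome of the coins attains this bound. ∎

### 5.4 Proof of Theorem 3

Choose $b>\mu_0$ and dyadic rationals $\lambda_i\in(0,1)$ such that the functions $\varphi_i(x):=\log(1-\lambda_i+\lambda_ix/b)$ satisfy
$$g_i:=\mathbb E_{Y\sim\nu_i}\varphi_i(Y)>0,\qquad\sum_{i\ge1}\Delta_i/g_i\le\kappa(\nu)+\varepsilon.$$
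For $\mu_0>0$, this is possible by Fact 1, concavity in $\lambda$ and continuity in $b$. For $\mu_0=0$, take $\lambda_i=1/2$ and note that $g_i\to\infty$ as $b\downarrow0$. Each $\varphi_i$ is bounded and Lipschitz on $[0,1]$. The grids in Algorithm 1 are nested. Let $k_0$ be the first epoch whose grid contains every $\lambda_i$.

Below, $B$ denotes constants that depend only on $\nu$ and $\varepsilon$, and $D:=(1+C)^{1/3}$. For $x_k=u_k$ or $x_k=u_k^4$, splitting the sum at $x_k=D$ shows that
$$\sum_kx_k\min\{1,D^3/x_k^3\}\le4D. \tag{5}$$

**Step 1: wrong leaders.** Let $s$ be the number of rounds before epoch $k\ge2$. If $J_k\ne0$, at least $s/2$ of them were spent on suboptimal arms. By (1) and Proposition 5, the expected number of such rounds is at most $(166\sqrt{Ks}+2C)/\Delta_1$. Since $s\ge Ku_{k-1}^{12}$, Markov's inequality gives
$$\mathbb P(J_k\ne0)\le B(u_k^{-6}+Cu_k^{-12}).$$
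Enlarging $B$ covers $k=1$. By (5),
$$\sum_ku_k^4\,\mathbb P(J_k\ne0)\le BD. \tag{6}$$

**Step 2: unreliable probes.** Call epoch $k$ *irregular* if $k<k_0$, or if $b_t>b$ in one of its rounds in $\mathcal M$. Let $\eta:=(b-\mu_0)/3$.

Suppose that $J_k=0$. Then $h_kb_t$ is at most the sum of the following three terms.

- The clean loss of arm $0$ over some block of $h_k$ consecutive rounds of the epoch. By Hoeffding's inequality, the probability that any such block exceeds $h_k(\mu_0+\eta)$ is at most $Ku_k^{12}e^{-2h_k\eta^2}$.
- The total corruption $\sum_{t\le T}\|\ell_t-\ell'_t\|_\infty$. It exceeds $h_k\eta$ with probability at most $C/(h_k\eta)$.
- The number of probes in the epoch. It is at most $Ku_k$, which is at most $h_k\eta$ once $u_k^3\ge1/\eta$.

Together with Step 1, this shows that epoch $k$ is irregular with probability at most $BD^3/u_k^3$. Let $I$ be the total number of probes in irregular epochs. By (5), $\mathbb EI\le BD$.

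Next, let $Z$ be the sum of $\|\ell_t-\ell'_t\|_\infty$ over all probe rounds up to $T$. Epoch $k$ contributes at most $Ku_k$ to $Z$. The adversary does not see $A_t$, so by (4) its expected contribution is also at most $C/u_k^2$. By (5) again, $\mathbb EZ\le BD$.

**Step 3: the number of probes.** Fix $i\ge1$, and let $P_i$ be the number of probes of $i$ up to $T$. Every probe of $i$ in an epoch $k\ge k_0$ is preceded by a deposit of at least $1$ into $X_i(\lambda_i)$, and further deposits only increase this account. Therefore
$$\log(1+X_i)\ge\sum_{\text{probes of }i\text{ in epochs }k\ge k_0}\log(1-\lambda_i+\lambda_i\ell_{t,i}/b_t).$$
In a regular epoch, a summand is at least $\varphi_i(\ell_{t,i})\ge\varphi_i(\ell'_{t,i})-B\|\ell_t-\ell_t'\|_\infty$. In any epoch, it is at least $\log(1-\lambda_i)$. Since $\varphi_i$ is bounded,
$$\log(1+X_i)\ge\sum_{\text{all probes of }i}\varphi_i(\ell'_{t,i})-B(Z+I).$$
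The clean vector $\ell'_t$ is independent of the past and of $A_t$, so the sum on the right has expectation $g_i\,\mathbb EP_i$. By Jensen's inequality and Proposition 5, the left side has expectation at most $\log T+B$. Hence
$$\mathbb EP_i\le\frac{\log T}{g_i}+BD. \tag{7}$$

We can now bound the monitoring regret against arm $0$. Epochs with $J_k=0$ contribute at most $\sum_{i\ge1}\Delta_i\mathbb EP_i+2\mathbb EZ$. The other epochs contribute at most $BD$, by Proposition 5 and (6). Thus
$$\mathbb E\sum_{t\in\mathcal M}(\ell_{t,A_t}-\ell_{t,0})\le(\kappa(\nu)+\varepsilon)\log T+BD. \tag{8}$$

**Step 4: the rounds of Tsallis-INF.** Let $E_k$ be the event that Tsallis-INF plays in epoch $k$ by round $T$. On $E_k\cap\{J_k=0\}$, some arm $i\ge1$ was probed $u_k$ times in that epoch. Apply (7) with the horizon replaced by the earlier of $T$ and the end of epoch $k$. Markov's inequality gives
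$$\mathbb P(E_k)\le\mathbb P(J_k\ne0)+B(k+D)/u_k.$$
The number $N$ of rounds played by Tsallis-INF satisfies $\log_+N\le B\sum_kk\,\mathbf 1\{E_k\}$. Using (6), we get $\mathbb E\log_+N\le BD$. By Theorem 1, the regret in these rounds against any arm is at most
$$145\sqrt{CH}+BD. \tag{9}$$

**Step 5: conclusion.** If $T\ge2C/\Delta_1$, then arm $0$ has the smallest expected cumulative loss, and we add (8) and (9). If $T<2C/\Delta_1$, then Proposition 5 bounds the monitoring regret against any arm by $154K^{2/3}T^{1/3}\le BD$, and we add (9). In both cases,
$$R_T\le(\kappa(\nu)+\varepsilon)\log T+145\sqrt{CH}+B(1+C)^{1/3}.$$
The last term is at most $\sqrt C$ plus a constant that depends only on $B$. Since $H\ge1$, the theorem follows. ∎

## 6 Further related work

Lykouris et al. (2018) introduced corrupted stochastic bandits, and Gupta et al. (2019) made the dependence on $C$ additive. When regret is measured on the clean losses, a term linear in $C$ is unavoidable. That regret is at most $R_T+2C$, so our upper bounds transfer to it. A recent preprint (arXiv:2612.50118) studies asymptotic optimality for Gaussian rewards in a different model, where rewards are altered after the action is seen.

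Best-of-both-worlds guarantees originate with Bubeck and Slivkins (2012). The bounds of Zimmert and Seldin (2021) and Ito et al. (2022) have leading constants about twice the corresponding lower bounds, and their corruption terms are of order $\sqrt{C\log T}$. Zhan et al. (2026) and the preprint arXiv:2612.42828 study the behavior of Tsallis-INF on uncorrupted stochastic instances. Quantities of the form $\Gamma_i$ come from the finite-time analysis of Lattimore (2015).

Wealth processes for bounded means were developed by Waudby-Smith and Ramdas (2024). Inverse-propensity-weighted bets with a control variate, the role played by $b_t$ in Algorithm 1, appear in Waudby-Smith et al. (2024) and Xu et al. (2024). The latter also use the quadratic lower bound on log growth that enters Proposition 3. Mixing over bet sizes follows Cover (1991), and sampling inversely to an exponentiated divergence is the principle of the minimum empirical divergence policy (Honda and Takemura, 2011).

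Monitoring a leader and falling back on an adversarial algorithm goes back to Bubeck and Slivkins (2012) and Auer and Chiang (2016). Choosing the leader by play counts follows Dann et al. (2023). Adversaries that withdraw a bonus from frequently pulled arms are used by Auer and Chiang (2016) and Bacchiocchi et al. (2026). Our lower bound repeats this device along a tournament, so that the regret adds up across stages.

## 7 Conclusion, limitations, and open problems

We have determined the price of corruption in $K$-armed bandits. It is $\Theta(\sqrt{C\sum_i1/\Delta_i})$, it does not grow with the horizon, and it is compatible with both the optimal stochastic constant and minimax-order adversarial regret.

Our upper bounds require a unique optimal arm. Assumption 1 is a per-round condition, so it does not cover every environment that satisfies the aggregate self-bounding constraint of Zimmert and Seldin (2021). We have not optimized the numerical constants, and the additive constant in Theorem 3 can be large. The adversary in Theorem 2 is adaptive, and we do not know whether an oblivious one can force the same regret when the gaps span many scales. Finally, the factor $\sqrt{\log T}$ also appears in best-of-both-worlds bounds for linear bandits and Markov decision processes. It remains to be seen whether the growth of log wealth removes it there.
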